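# Spurious minima of the GARCH quasi-likelihood and their effect on online stochastic algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for volatility models search locally, while quasi-maximum likelihood theory concerns the global minimizer. We study the critical points of the population quasi-likelihood of correctly specified GARCH models with a finite fourth moment. For GARCH($p$,1), with possibly dependent innovations, every critical point other than the true parameter has a smaller persistence coefficient $\beta$. Such points do exist. For every $K$, we construct GARCH(1,1) models with $K$ spurious interior local minima, whose i.i.d. innovations are arbitrarily close to Gaussian in total variation. With exactly Gaussian innovations, GARCH(1,1) has no spurious critical point, provided its ARCH coefficient lies below a positive, non-explicit constant. Consequently, with harmonically decreasing learning rates, projected stochastic gradient descent converges globally in the benign cases, even with batches of size one, and can be trapped in our examples, even with growing batches.

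*Keywords:* GARCH, quasi-maximum likelihood, non-convex optimization, stochastic algorithms, streaming, time-dependent data

## 1. Introduction

The ARCH and GARCH models (Engle, 1982; Bollerslev, 1986) are the standard description of time-varying volatility. They are fitted by minimizing a Gaussian quasi-likelihood loss, whose global minimizer is consistent and asymptotically normal under weak conditions (Berkes et al., 2003; Francq and Zakoïan, 2004). The loss is not convex, however, and in practice it is minimized by local search. With streaming data, the search is usually a recursive gradient method (Aknouche and Guerbyenne, 2006; Gerencsér and Orlovits, 2012; Werge and Wintenberger, 2022).

Godichon-Baggioni et al. (2023) analyze such methods for dependent streams, assuming that the population objective is quasi-strongly convex. In their ARCH experiments, plain stochastic gradient descent diverges while large batches converge, and they attribute this to a lack of convexity. Batching reduces noise and dependence, but it does not change the population objective. This raises a prior question: does the population quasi-likelihood have critical points other than the true parameter?

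For ARMA models of the correct order, Åström and Söderström (1974) proved that it does not, a basic fact behind recursive prediction-error methods. For GARCH, local strong convexity is known (Werge and Wintenberger, 2022), and multimodality and optimization difficulties have been reported in finite samples (Zumbach, 2000; Doornik and Ooms, 2008). To our knowledge, the population question has not been answered, even for GARCH(1,1).

**Contributions.** We work throughout with correctly specified models having a finite fourth moment.

1. For GARCH($p$,1), the gradient points away from the truth on the whole half-space $\beta\ge\beta^*$ (Theorem 1). In particular, ARCH($p$) has no spurious critical point.
2. The GARCH analogue of the Åström–Söderström theorem is false. GARCH(1,1) can have arbitrarily many spurious local minima, with innovations that are slightly contaminated Gaussians (Theorem 2).
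3. For Gaussian innovations and a sufficiently small ARCH coefficient $\alpha^*$, the analogue is true for GARCH(1,1), uniformly in $\beta^*$ (Theorem 3).

The threshold on $\alpha^*$ comes from a compactness argument and is not explicit. We do not settle the Gaussian case for larger $\alpha^*$.

**Organization.** Section 2 introduces the model and assumptions. Section 3 states and discusses the three theorems. Section 4 derives their consequences for streaming algorithms, Section 5 concludes, and Section 6 contains the proofs.

## 2. Problem Formulation

We observe a GARCH($p$,1) process

$$X_t=v_t^{1/2}z_t,\qquad v_t=\omega^*+\sum_{i=1}^p\alpha_i^*X_{t-i}^2+\beta^*v_{t-1},$$

and write $Y_t=X_t^2$, $\xi_t=z_t^2$ and $\mathcal F_t=\sigma(X_s:s\le t)$. For $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta)$ in $\Theta_0=(0,\infty)\times[0,\infty)^p\times[0,1)$, the fitted variance is

$$h_t(\theta)=\frac{\omega}{1-\beta}+\sum_{j\ge0}\beta^j\sum_{i=1}^p\alpha_iY_{t-i-j},\tag{1}$$

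so that $v_t=h_t(\theta^*)$. The loss is $l_t(\theta)=\log h_t(\theta)+Y_t/h_t(\theta)$.

### 2.1. The Objective and Its Critical Points

**Assumption 1.** *The process $(X_t,v_t)$ is stationary and ergodic, $\theta^*\in\Theta_0$ with $\alpha_p^*>0$, $\mathbb E[\xi_t|\mathcal F_{t-1}]=1$, $\mathbb P(\xi_t\ne1)>0$, and $\mathbb E[X_t^4]<\infty$.*

The population objective is

$$L(\theta)=\mathbb E[l_t(\theta)-l_t(\theta^*)]=\mathbb E[f(h_t/v_t)],\qquad f(x)=\log x+x^{-1}-1\ge0.$$

By dominated convergence, $L$ is continuously differentiable on $\Theta_0$, with

$$\nabla L(\theta)=\mathbb E[(h_t-v_t)h_t^{-2}\nabla h_t].\tag{2}$$

Let $\Theta\subseteq\Theta_0$ be a convex set containing $\theta^*$. A point $\theta\in\Theta$ is *critical on $\Theta$* if $\langle\nabla L(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. It is *spurious* if, in addition, $\theta\neq\theta^*$. Critical points include all local minima and all zeros of the gradient.

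For $p=1$, we also use the coordinates $c=\omega/(1-\beta)$ and $k=\alpha/(1-\beta)$, in which

$$h_t=c+k\bar Y_t,\qquad \bar Y_t=(1-\beta)\sum_{j\ge0}\beta^jY_{t-1-j}.$$

A *box* is a set $\{\theta\in\Theta_0:(c,k,\beta)\in I_1\times I_2\times I_3\}$ for intervals $I_1\supseteq[c^*,\mathbb EY_t]$, $I_2\supseteq[0,k^*]$ and $I_3\supseteq[0,\beta^*]$. These constraints are linear in $\theta$, so boxes are convex. Both $\Theta_0$ and $\Theta_0\cap\{\alpha+\beta\le1\}$ are boxes.

### 2.2. Assumptions on the Innovations

**Assumption 2.** *We have $p=1$. The $z_t$ are i.i.d., with $z_t$ independent of $\mathcal F_{t-1}$. All moments of $\xi_t$ are finite, and $\mathbb E[\xi_t^{-\nu}]<\infty$ for some $\nu\in(0,1]$.*

Write $s^2=\operatorname{Var}\xi_t$. Under Assumption 2, a stationary solution with a finite fourth moment exists exactly when $(\alpha^*+\beta^*)^2+s^2\alpha^{*2}<1$.

**Assumption 3.** *With $M(\lambda)=\mathbb E[\xi e^{-\lambda\xi}]/\mathbb E[e^{-\lambda\xi}]$, the function $D(\lambda)=-\lambda M'(\lambda)/M(\lambda)$ is strictly increasing on $[0,\infty)$.*

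Gaussian innovations satisfy both assumptions, with $\nu=1/4$ and $D(\lambda)=2\lambda/(1+2\lambda)$. So does any gamma law for $\xi$ with mean one and shape $r$, for which $D(\lambda)=\lambda/(r+\lambda)$.

## 3. Landscape Analysis

### 3.1. Above the True Persistence

**Theorem 1.** *Under Assumption 1, every $\theta\in\Theta_0$ with $\beta\ge\beta^*$ satisfies*

$$\langle\nabla L(\theta),\theta-\theta^*\rangle\ge\tfrac12\,\mathbb E\big[(1-v_t/h_t(\theta))^2\big].\tag{3}$$

*On each compact subset of $\Theta_0$, the right-hand side is at least $\mu\|\theta-\theta^*\|^2$ for some $\mu>0$. Hence, on any convex $\Theta\ni\theta^*$, every spurious critical point has $\beta<\beta^*$.*

**Sketch of proof.** The derivative of $h_t$ in the direction $\theta-\theta^*$ is a linear filter of the error $h_t-v_t$. The random weight $h_t^{-2}$ prevents a frequency-domain argument, but the pathwise bound $h_t\ge\beta h_{t-1}$ replaces it when $\beta\ge\beta^*$.

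**Related work.** The filter identity and the use of positive-real transfer functions are classical for unweighted squared losses (Ljung, 1977; Hardt et al., 2018). The new point is the treatment of the weight. The resulting inequality is the consequence of quasi-strong convexity on which the recursions of Godichon-Baggioni et al. (2023) rest. For ARCH($p$), it holds on every compact parameter set.

### 3.2. Spurious Local Minima

**Theorem 2.** *Let $K\ge1$ and $\varepsilon>0$. There exist a mixture of $K+1$ centered Gaussian laws, with variance one and within total variation distance $\varepsilon$ of $\mathcal N(0,1)$, and constants $\alpha_0,\delta>0$ and $0=\beta_0<\dots<\beta_K<1$, with the following property.*

*Consider any GARCH(1,1) model with i.i.d. innovations from this mixture, $0<\alpha^*\le\alpha_0$ and $\beta^*=1-\alpha^*-s^2\alpha^{*2}$. Then Assumptions 1 and 2 hold, $\beta_K<\beta^*$, and:*

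- *$L>2\delta$ on each plane $\{\beta=\beta_i\}$, $0\le i\le K$;*
- *each slab $\{\beta_{i-1}<\beta<\beta_i\}$, $1\le i\le K$, contains a local minimizer $\theta^{(i)}$ of $L$ in the interior of $\Theta_0$, with $0<L(\theta^{(i)})<\delta$.*

**Sketch of proof.** The true variance moves slowly, so $\bar Y_t/v_t$ behaves like an average of about $\tau=1/(1-\beta)$ squared innovations. The $i$-th mixture component has size $J^i$ and frequency proportional to $J^{-i}$, for a large $J$. It is rarely seen when $\tau\ll J^i$ and averages out when $\tau\gg J^i$. Between two such scales, $\bar Y_t/v_t$ is nearly constant and a suitable $k$ gives a good fit. At $\tau=J^i$ it fluctuates, which creates a barrier.

**Related work.** The scaling $1-\alpha^*-\beta^*\asymp\alpha^{*2}$ is the high-frequency scaling of Nelson (1990). Unlike the finite-sample modes studied by Doornik and Ooms (2008), these minima belong to the infinite-sample objective of a correctly specified model.

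### 3.3. Absence of Spurious Critical Points

**Theorem 3.** *Fix an innovation law satisfying Assumption 2. There are constants $\alpha_0>0$, $\bar\beta<1$ and $C<\infty$, depending only on this law, such that the following holds for every model satisfying Assumption 1 with $\alpha^*\le\alpha_0$, and every box $\Theta$.*

*(a) If $\theta$ is a spurious critical point on $\Theta$, then $\beta\le\bar\beta$ and $1-\alpha^*-\beta^*\le C\alpha^{*2}$.*

*(b) Under Assumption 3, and in particular for Gaussian innovations, $\theta^*$ is the only critical point on $\Theta$.*

**Sketch of proof.** Take a sequence of counterexamples with $\alpha^*\to0$. If the true variance concentrates, or if the fitted memory diverges, the fit becomes accurate and a second-order computation excludes criticality. Otherwise, the objective has a non-quadratic limit. Its gradient has a Laplace representation, from which Assumption 3 shows that increasing $\beta$ lowers the loss.

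**Related work.** The second-order analysis is close in spirit to the filtering theory of Nelson and Foster (1994). The last step is a single-crossing argument of the kind developed by Karlin (1968).

**Comparison with Theorem 2.** By part (a), for a fixed innovation law and small $\alpha^*$, the regime of Theorem 2 is the only one in which spurious critical points can occur. Conversely, Theorem 2 shows that part (b) does not survive arbitrarily small contamination of the Gaussian law.

## 4. Consequences for Streaming Algorithms

Let the data arrive in batches of sizes $n_t\ge1$, put $N_t=n_1+\dots+n_t$, and suppose that $n_t/N_t\to0$. This covers constant and polynomially growing batches. Let $\hat l_i$ be $l_i$ with the series (1) truncated to the last $m_i<i$ observations, where $m_i\to\infty$ at any speed. On a compact convex $\Theta\subset\Theta_0$ containing $\theta^*$, consider the projected streaming gradient method

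$$\theta_t=\mathcal P_\Theta\Big(\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i=N_{t-1}+1}^{N_t}\nabla\hat l_i(\theta_{t-1})\Big),\qquad\gamma_t=\frac{C_\gamma n_t}{N_t},\quad C_\gamma>0.\tag{4}$$

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(a) If $\beta^*=0$, or if $\Theta$ is a compact box and Theorem 3(b) applies, then $\theta_t\to\theta^*$ almost surely from every starting point.*

*(b) Take a model from Theorem 2 and a compact box containing $\theta^{(i)}$. Start (4) from $\theta^{(i)}$ at batch $t_0$. With probability tending to one as $t_0\to\infty$, all subsequent iterates remain in $\{\beta_{i-1}<\beta<\beta_i\}$.*

Thus, with projection and these learning rates, ARCH estimation needs no batching. For GARCH, growing batches do not guarantee convergence to the truth.

## 5. Conclusions

For GARCH($p$,1) with a finite fourth moment, local search can only stop at a point that underestimates $\beta$. Whether it can stop there depends on the innovation law. Rare jumps at well-separated scales create arbitrarily many minima, whereas Gaussian innovations create none in GARCH(1,1) when $\alpha^*$ is small.

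Three questions remain open: the Gaussian case for all $\alpha^*$, innovations with only finitely many moments such as Student's $t$, and models with more than one lagged variance.

## 6. Proofs

We first prove Theorem 1, then collect the limit results shared by Theorems 2 and 3. We drop the time index when it is zero. We write $B$ for the backshift operator, $\|\cdot\|_q$ for the $L^q$ norm, $\Rightarrow$ for convergence in law, and

$$b=\beta^*,\qquad e=h-v,\qquad\rho=v/h.$$

We use Burkholder's inequality in the form $\|\sum d_j\|_q\le C_q(\sum\|d_j\|_q^2)^{1/2}$, for martingale differences and $q\ge2$.

### 6.1. Proofs for Section 3.1

*Proof of Theorem 1.* Let $u_t=\langle\nabla h_t,\theta-\theta^*\rangle$. Differentiating the recursion for $h_t$ gives

$$u_t-\beta u_{t-1}=\omega-\omega^*+\sum_i(\alpha_i-\alpha_i^*)Y_{t-i}+(\beta-b)h_{t-1}=e_t-be_{t-1}.\tag{5}$$

By (2), the left-hand side of (3) is $\mathbb E[eu/h^2]$. If $\beta=b$, then $u=e$ and (3) follows.

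If $\beta>b$, put $y=(1-\beta B)^{-1}e$ and $r=b/\beta\in[0,1)$. Then $u=re+(1-r)y$. Since $\beta y_{t-1}=y_t-e_t$ and $h_t\ge\beta h_{t-1}$,

$$\frac{2e_ty_t}{h_t^2}=\frac{e_t^2+y_t^2-\beta^2y_{t-1}^2}{h_t^2}\ge\frac{e_t^2}{h_t^2}+\frac{y_t^2}{h_t^2}-\frac{y_{t-1}^2}{h_{t-1}^2}.$$

All terms are integrable, and the last two have the same expectation. Hence $\mathbb E[eu/h^2]\ge\frac{1+r}2\mathbb E[e^2/h^2]$, which proves (3).

For any $\theta\in\Theta_0$, subtracting the recursions for $h$ and $v$ gives $e_t=\langle G_t,\theta-\theta^*\rangle$, where

$$G_t=(1-\beta B)^{-1}(1,Y_{t-1},\dots,Y_{t-p},v_{t-1})^\top.$$

The matrix $\mathbb E[GG^\top/h^2]$ is continuous in $\theta$, so it suffices to show that it is positive definite.

A relation $d_0+\sum_{j\ge1}d_jY_{-j}=0$ with summable coefficients forces all $d_j=0$. Otherwise, the most recent $Y_{-j}$ in it would be $\mathcal F_{-j-1}$-measurable, giving $\xi_{-j}=1$ almost surely. The coefficient of $Y_{-p-1}$ in $v_{-1}$ is at least $\alpha_p^*>0$. Thus $1,Y_{-1},\dots,Y_{-p},v_{-1}$ are linearly independent, and so are the entries of $G$.

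Finally, a critical point satisfies $\langle\nabla L(\theta),\theta-\theta^*\rangle\le0$, which gives the last claim. ∎

The proof also shows that $e\neq0$ and $L(\theta)>0$ whenever $\theta\ne\theta^*$.

### 6.2. Limits for a Small ARCH Coefficient

Fix an innovation law satisfying Assumption 2. Consider a sequence of models satisfying Assumption 1 with $a:=\alpha^*\to0$, and a sequence of fitted values $\beta\in[0,b)$. The sequence index is suppressed. Constants do not depend on it, and bounds hold from some index on.

By rescaling the data, assume $\mathbb EY=1$. Put

$$\phi=a+b,\qquad\vartheta=\frac{1-\phi}{a^2},\qquad\eta=\sqrt{1-\beta},\qquad\Delta=\frac{b-\beta}{1-\beta}\in(0,1).$$

Then $\omega^*=1-\phi$, $c^*=1-k^*$ and $\eta^2\ge a$. The fourth-moment condition gives $\vartheta\ge s^2/2$. Passing to a subsequence, let $\vartheta\to\vartheta_\infty\in(0,\infty]$ and $\beta\to\beta_\infty\in[0,1]$. If $\vartheta_\infty<\infty$, then $b\to1$, $c^*\to0$ and $k^*\to1$.

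Let $A_t=b+a\xi_t$, $\Pi_j=A_{-1}\cdots A_{-j}$, and let $\epsilon_t=v_t(\xi_t-1)$, a martingale difference sequence. Then

$$v=\omega^*\sum_{j\ge0}\Pi_j,\qquad v-1=\frac{aB}{1-\phi B}\epsilon,\qquad Y-1=\frac{1-bB}{1-\phi B}\epsilon.\tag{6}$$

Since $v_t\ge c^*=\omega^*/(1-b)$, we also have

$$v_{t+1}\le(1+a\xi_t)v_t.\tag{7}$$

**Lemma 1** (Moments). *For every $q\ge2$:*

*(i) $\|v\|_r\le r/(2-r)$ for $1\le r<2$, and $\|1/v\|_q\le C_q$.*

*(ii) If $\beta_\infty=1$, then $\|v/\bar Y\|_q\le C_q$.*

*(iii) If $\vartheta_\infty<\infty$, then $\|v_{-j}/v\|_q\le\exp(C_qa^2j)$ for all $j$. With $T=\lceil a^{-3/2}\rceil$, we have $\max_{j\le T}\|(v/v_{-j})^{\pm1}-1\|_q\to0$.*

*(iv) If $\vartheta_\infty=\infty$, then $\|v-1\|_q\to0$. Moreover, every linear form $g=g_0+\sum_{j\ge1}g_j\epsilon_{-j}$ with deterministic coefficients satisfies $\|g\|_q\le C_q\|g\|_2$.*

*Proof.* (i) Put $\lambda=(2-r)/r$. Since $\|A\|_1=\phi$ and $\|A\|_2<1$, interpolation gives $\|A\|_r\le\phi^\lambda\le1-\lambda(1-\phi)$. Summing in (6) gives the first bound.

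If $b<1/2$, then $v\ge c^*\ge1/2$ for small $a$. If $b\ge1/2$, Taylor's formula gives $\mathbb E[A^{-q}]\le\phi^{-q}+C_qa^2\le\exp(C_q(1-\phi))$. With $n=\lceil1/(1-\phi)\rceil$, we have $v\ge n^{-1}\sum_{j<n}\Pi_j$. By convexity, $\mathbb E[v^{-q}]\le\max_{j<n}\mathbb E[\Pi_j^{-q}]\le C_q$.

(ii) Let $n=\lceil\eta^{-2}\rceil\le2/a$. The arithmetic–geometric mean inequality gives $\bar Y\ge\frac14\prod_{j=1}^nY_{-j}^{1/n}$. By (7),

$$v/\bar Y\le4\prod_{j=1}^n(1+a\xi_{-j})\prod_{j=1}^n\xi_{-j}^{-1/n}.$$

The first product is bounded in $L^{2q}$ because $na\le2$. The second has $L^{2q}$ norm at most $\mathbb E[\xi^{-\nu}]^{1/\nu}$ once $n\ge2q/\nu$.

(iii) Taylor's formula gives $\mathbb E[A^r]=1+O(a^2)$ for every real $r$. The first bound follows from $v\ge\Pi_jv_{-j}$. Since $a^2T\to0$, we have $\Pi_j\to1$ in every $L^q$, uniformly in $j\le T$. In the identity

$$v/v_{-j}=\Pi_j+\omega^*v_{-j}^{-1}\sum_{i<j}\Pi_i,$$

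the last term is $O(a^2T)$ in every $L^q$. This proves the claim for $v/v_{-j}$. Hölder's inequality and the first bound give it for the reciprocal.

(iv) Start the volatility recursion at the value 1 at a finite time, so that all moments are finite. On any finite time interval, Burkholder's inequality gives $\sup_t\|v_t-1\|_q\le C_q\vartheta^{-1/2}\sup_t\|v_t\|_q$. Hence $\|v_t-1\|_q\le2C_q\vartheta^{-1/2}$ for large $\vartheta$. Fatou's lemma transfers this to the stationary solution. The second claim follows from Burkholder's inequality, since $\|\epsilon\|_q\le C_q$ and $\|\epsilon\|_2\ge s$. ∎

Below, $\partial_\beta$ is taken at fixed $(c,k)$. Define

$$h'=c^*+k^*\bar Y,\qquad Z=\frac{1-\beta}{1-\beta B}\,\frac{(1-B)v}{a},\qquad\tilde Z=\frac{1-bB}{1-\beta B}Z.$$

We have $(1-B)v/a=(1-B)(1-bB)^{-1}BY$, together with

$$\frac{1-\beta}{1-\beta B}-\frac{1-b}{1-bB}=\frac{(b-\beta)(1-B)}{(1-\beta B)(1-bB)},\qquad\partial_\beta\frac{1-\beta}{1-\beta B}=-\frac{1-B}{(1-\beta B)^2}.$$

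Therefore

$$h'-v=k^*\Delta Z,\qquad\partial_\beta\bar Y=-\tilde Z/\eta^2.\tag{8}$$

**Lemma 2** (Fluctuations). *Suppose $\vartheta_\infty<\infty$ and $\beta_\infty=1$. Then $\zeta=Z/(\eta v)$ and $\tilde\zeta=\tilde Z/(\eta v)$ are bounded in every $L^q$, and*

$$\mathbb E[\zeta]\to0,\qquad\mathbb E[\zeta/v]\to0,\qquad\liminf\mathbb E[\zeta\tilde\zeta]\ge s^2/4.$$

*Proof.* We have $(v_{t+1}-v_t)/a=\epsilon_t+d_t$, where $d_t=\vartheta a(1-v_t)$. Thus $Z=\sum_jx_j(\epsilon+d)_{-1-j}$ and $\tilde Z=\sum_j\tilde x_j(\epsilon+d)_{-1-j}$, with

$$x_j=(1-\beta)\beta^j,\qquad\tilde x_j=(1-\beta)\big(\beta^j-(b-\beta)j\beta^{j-1}\big).$$

Both coefficients are at most $C\eta^2\exp(-\eta^2j/2)$ in absolute value. We treat $Z$; the argument for $\tilde Z$ is identical.

By Lemma 1(i) and (iii), the terms in $d$ contribute $O(a)$ to $Z/v$ in $L^q$. The terms in $\epsilon$ with $j\ge T$ contribute $O(\exp(-\eta^2T/4))$. Both are $o(\eta)$, because $\eta^2\ge a$. What remains is

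$$\frac{v_{-T}}{v}\sum_{j<T}x_j(\xi_{-1-j}-1)\frac{v_{-1-j}}{v_{-T}}.$$

By Burkholder's inequality and Lemma 1(iii), replacing both ratios by one costs $o(\eta)$ in $L^q$. Hence

$$\zeta=\eta^{-1}\sum_{j<T}x_j(\xi_{-1-j}-1)+o(1)\quad\text{in every }L^q.$$

The main term is bounded in $L^q$, centered, and independent of $v_{-T}$. Since $1/v-1/v_{-T}\to0$ in $L^2$, the first claims follow. The last follows from

$$\sum_{j\ge0}x_j\tilde x_j=\frac{1-b\beta}{(1+\beta)^2}\ge\frac{\eta^2}4.\qquad∎$$

For $\beta<1$, let $Q_\beta=(1-\beta)\sum_{j\ge0}\beta^j\xi_j$, and let $Q_1=1$.

**Lemma 3** (Limit law). *We have $(v,\bar Y/v)\Rightarrow(V,Q)$, where $Q=Q_{\beta_\infty}$ is independent of $V$. If $\vartheta_\infty=\infty$, then $V=1$. Otherwise, $V$ has mean one and density proportional to $x^{-2-r}\exp(-r/x)$, with $r=2\vartheta_\infty/s^2$.*

*If $\vartheta_\infty<\infty$ and $\beta_\infty<1$, then jointly $\partial_\beta\bar Y/v\Rightarrow\partial_\beta Q_\beta|_{\beta_\infty}$, and both $\bar Y/v$ and $\partial_\beta\bar Y/v$ are bounded in every $L^q$.*

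*Proof.* If $\vartheta_\infty=\infty$, Lemma 1(iv) gives $v\to1$ and $\bar Y-(1-\beta)\sum_j\beta^j\xi_{-1-j}\to0$ in $L^1$, which suffices.

Let $\vartheta_\infty<\infty$. The law of $V$ is that of Nelson (1990); we give a short derivation. By Lemma 1(i), $v$ is tight in $(0,\infty)$. Take $F$ with $F'\in C_c^\infty(0,\infty)$ and write $v_1=v(1+x)$, where

$$x=a(\xi_0-1)+\vartheta a^2(1/v-1)\ge-1/2.$$

On this range, the third derivative of $x\mapsto F(v(1+x))$ is bounded uniformly in $v$. Expanding $\mathbb EF(v_1)=\mathbb EF(v)$ shows that every limit $V$ satisfies

$$\mathbb E\big[\vartheta_\infty(1-V)F'(V)+\tfrac12s^2V^2F''(V)\big]=0.$$

Its law $P$ therefore solves $(x^2P)'=r(1-x)P$ in the sense of distributions. The only probability solution is the stated one.

If $\beta_\infty=1$, then (8) and Lemma 2 give $\bar Y/v\to1$ in every $L^q$. If $\beta_\infty<1$, Lemma 1(iii) and dominated convergence allow each ratio $v_{-1-j}/v$ in the series for $\bar Y/v$ and $\partial_\beta\bar Y/v$ to be replaced by one, with an error vanishing in every $L^q$. For fixed $j$, the variable $v_{-j}$ is independent of $\xi_{-j},\dots,\xi_{-1}$, and $v/v_{-j}\to1$. This gives independence in the limit. ∎

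Call $(c,k)$ *partially critical* if it is critical for $L(\cdot,\cdot,\beta)$ on a rectangle $I_1\times I_2\supseteq[c^*,1]\times[0,k^*]$. Testing against the points $(1,0)$ and $(c^*,k^*)$ gives

$$\mathbb E[e(h-g)/h^2]=\mathbb E[(1-\rho)(1-g/h)]\le0\qquad\text{for }g\in\{1,h'\}.\tag{9}$$

**Lemma 4** (Compactness). *A sequence of partially critical points is bounded, and each of its limits $(c_\infty,k_\infty)$ satisfies:*

*(i) $c_\infty+k_\infty Q=1$ almost surely, if $\vartheta_\infty=\infty$;*

*(ii) $(c_\infty,k_\infty)=(0,1)$, if $\vartheta_\infty<\infty$ and $\beta_\infty=1$;*

*(iii) $c_\infty>0$ and $k_\infty>0$, if $\vartheta_\infty<\infty$ and $\beta_\infty<1$.*

*Proof.* With $g=1$, (9) reads $1+\mathbb E[v/h^2]\le\mathbb E[(1+v)/h]$. The Cauchy–Schwarz inequality then gives

$$\mathbb E[v/h^2]\le\mathbb E[(1+v)^2/v]\le C.$$

Since $(1+v)/\sqrt v$ is bounded in $L^3$, the variable $(1+v)/h$ is bounded in $L^{6/5}$. It is thus uniformly integrable with mean at least one, so $h$ cannot tend to infinity in probability along a subsequence. As $VQ>0$ almost surely, $(c,k)$ is bounded. The bound on $\mathbb E[v/h^2]$ excludes the limit $(0,0)$.

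Put $H=c_\infty+k_\infty VQ$. Uniform integrability and Fatou's lemma give

$$\mathbb E[(1-V/H)(1-1/H)]\le0.\tag{10}$$

(i) Here $V=1$, so (10) forces $H=1$.

(ii) By (8) and Lemma 2, $w=h'/v\to1$ in every $L^q$. With $g=h'$, (9) reads $\mathbb E[1-\rho-\rho w+\rho^2w]\le0$. The first three terms are uniformly integrable and the last is non-negative. Hence $\mathbb E[(1-V/H)^2]\le0$, that is, $c_\infty+k_\infty V=V$. Since $V$ is non-degenerate, the claim follows.

(iii) Suppose $k_\infty=0$. Then (10) gives $c_\infty=1$. Since $k$ may be increased, $\mathbb E[v\bar Y/h^2]\le\mathbb E[\bar Y/h]$. The variable $\bar Y/h$ is bounded in $L^{3/2}$, so in the limit $\mathbb E[V^2]\le1$. This is impossible for a non-degenerate $V$ with mean one.

Suppose $c_\infty=0$, and put $U=1/(k_\infty Q)$. Since $c$ may be increased, $\mathbb E[v/h^2]\le\mathbb E[1/h]$. By independence, the limit gives $\mathbb E[U^2]\le\mathbb E[U]<\infty$. As $U$ is non-degenerate, $\mathbb EU<1$. But $k$ may also be decreased, so $\mathbb E[(1-\rho)k\bar Y/h]\le0$. Here $k\bar Y/h\in[0,1]$ tends to one in probability, which gives $\mathbb EU\ge1$, a contradiction. ∎

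### 6.3. Proofs for Section 3.2

We use the following fact twice. If $(R_n,S_n)\Rightarrow(R,S)$, all variables being almost surely positive, then

$$\liminf_n\inf_{c,k\ge0}\mathbb Ef(cR_n+kS_n)\ge\min_{c,k\ge0}\mathbb Ef(cR+kS),\tag{11}$$

where $f(0)=\infty$. To see this, apply Fatou's lemma along near-minimizers. Unbounded sequences $(c_n,k_n)$ give an infinite limit, because $f(x)\to\infty$ as $x\to\infty$. The same argument shows that the minimum is attained.

*Proof of Theorem 2.* **Step 1: the innovations.** Fix $\kappa\in(0,1]$ and a large integer $J$. Let a level $\Lambda$ equal $l$ with probability $\kappa J^{-l}$ for $1\le l\le K$, and $0$ otherwise. With an independent $g\sim\mathcal N(0,1)$, put

$$z=g\sqrt{J^\Lambda/m_J},\qquad m_J=\mathbb E[J^\Lambda].$$

As $J\to\infty$, we have $m_J\to1+K\kappa$ and $\mathbb P(\Lambda=0)\to1$. Fix $\kappa$ so small that the total variation requirement holds for all large $J$. Assumption 2 holds with $\nu=1/4$.

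In the models of the theorem, $\vartheta=s^2$, so the fourth moment is finite for small $a$. Lemma 3 applies with $r=2$; in particular, the law of $V$ does not depend on $J$. Define

$$\ell_J(\beta)=\min_{c,k\ge0}\mathbb Ef(c/V+kQ_\beta),\qquad\beta_i=1-J^{-i},\qquad\beta_i'=1-J^{1/2-i}.$$

**Step 2: the limit objective oscillates.** Write $\tau=1/(1-\beta)$ and $m_JQ_\beta=\sum_{l=0}^KQ^{(l)}$, where

$$Q^{(l)}=(1-\beta)\sum_j\beta^jg_j^2J^l\mathbb 1_{\{\Lambda_j=l\}}.$$

The mean of $Q^{(l)}$ is $\kappa$ for $l\ge1$, and tends to one for $l=0$. Its variance is at most $3J^l/\tau$, so it concentrates when $\tau/J^l\to\infty$.

When $\tau/J^l\to0$, it tends to zero in probability. Indeed, for fixed $n$, level $l$ is absent from the first $\lceil n\tau\rceil$ terms with probability tending to one, and the remaining terms have mean at most $\exp(-n)$.

At $\beta=\beta_i'$, $1\le i\le K$, it follows that $k_iQ_\beta\to1$ in probability, where $k_i=(1+K\kappa)/(1+(i-1)\kappa)$. Since $\xi\ge g^2/(K+1)$, the geometric-mean bound used in Lemma 1(ii) gives $\mathbb E[Q_\beta^{-2}]\le C$. As $\mathbb EQ_\beta=1$ and $f(x)\le2\sqrt x+1/x$, we obtain

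$$\mathbb Ef(k_iQ_{\beta_i'})\to0\qquad(J\to\infty).\tag{12}$$

At $\beta=\beta_i$, $0\le i\le K$, every limit law of $Q_\beta$ is positive and non-degenerate. For $i=0$, it is the law of $g^2/(1+K\kappa)$. For $i\ge1$, the sum of the $Q^{(l)}$ with $l\neq i$ tends to a positive constant, and both of the following events have probability bounded away from zero:

- Level $i$ is absent from the first $3\tau$ terms, and the remaining terms of $Q^{(i)}$ sum to at most $1/2$. Then $Q^{(i)}\le1/2$.
- One of the first $\tau$ terms has level $i$ and $g_j^2\ge4$. Then $Q^{(i)}\ge1$.

If $V$ and $Q$ are independent and non-degenerate, then $c/V+kQ$ cannot equal one almost surely. By (11), there is $\delta>0$ such that $\liminf_J\ell_J(\beta_i)\ge3\delta$ for all $i$.

Using (12), fix $J$ so that $\ell_J(\beta_i)>2\delta$ and $\mathbb Ef(k_iQ_{\beta_i'})<\delta$ for all relevant $i$. By dominated convergence, fix $c_0>0$ with $\mathbb Ef(c_0/V+k_iQ_{\beta_i'})<\delta$.

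**Step 3: transfer to GARCH.** Now let $a\to0$, so that eventually $\beta_K<b$. By Lemma 3 and (11), $L>2\delta$ on each plane $\{\beta=\beta_i\}$ for small $a$. At the point $(c_0,k_i,\beta_i')$, the variable $f(h/v)\le2\sqrt{h/v}+v/c_0$ is uniformly integrable, so $L<\delta$ there for small $a$.

Minimize $L$ over $c\ge c^*$, $k\ge0$ and $\beta_{i-1}\le\beta\le\beta_i$. The minimum is attained because $\mathbb E\log h\to\infty$ as $c+k\to\infty$. Since $c^*\to0$, its value is below $\delta$, so a minimizer $\theta^{(i)}$ lies strictly between the two planes.

This minimizer is partially critical. By Lemma 4(iii), its coordinates $c$ and $k$ stay bounded away from zero as $a\to0$. Thus no constraint is active for small $a$, and $\theta^{(i)}$ is an interior local minimizer. It differs from $\theta^*$, so $L(\theta^{(i)})>0$. ∎

### 6.4. Proofs for Section 3.3

*Proof of Theorem 3.* Suppose that a sequence of models with $a\to0$ has spurious critical points on boxes. By Theorem 1, $\beta<b$, so Section 6.2 applies. The points are partially critical. They also satisfy $\partial_\beta L\ge0$, because $\beta$ may be increased. Pass to a subsequence along which $(\vartheta,\beta,c,k)$ converges.

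We exclude three cases. The first two do not use Assumption 3. They prove (a), since a failure of (a) yields a sequence with $\vartheta\to\infty$ or $\beta\to1$. All three together prove (b).

**Case 1: $\vartheta_\infty=\infty$.** Write $\|\cdot\|=\|\cdot\|_2$, $\sigma=\|v-1\|$ and $\bar\sigma=\|\bar Y-1\|$. Then $\sigma\to0$ and $\bar\sigma\le\sigma+C\eta$.

By Lemma 4(i), $m=c+k\to1$, and either $k\to0$ or $\beta\to1$. Hence $k\bar\sigma\to0$. Moreover, $1/h$ is bounded in every $L^q$: either $c_\infty>0$, or $k_\infty=\beta_\infty=1$ and Lemma 1(ii) applies. Since $h-m=k(\bar Y-1)$, Hölder's inequality and Lemma 1(iv) give, for all linear forms $g,g'$,

$$\big|m^2\,\mathbb E[gg'/h^2]-\mathbb E[gg']\big|\le Ck\bar\sigma\|g\|\|g'\|.\tag{13}$$

By (5) and (6), the variables $e$, $u$, $1-v$ and $h'-v$ are linear forms.

*An upper bound on $e$.* Rewrite (9) as $\mathbb E[e^2/h^2]\le\mathbb E[e(g-v)/h^2]$. By (13), $\|e\|\le2\|g-v\|$ for $g\in\{1,h'\}$. Since $|(1-x)/(1-\phi x)|\le2$ for complex $|x|=1$, (6) gives $\|Z\|\le C\eta$. Using (8),

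$$\|e\|\le C\min\{\sigma,\Delta\eta\}.\tag{14}$$

*An upper bound on $u$.* By (5), $e=\Psi(B)u$, where

$$\Psi(x)=\frac{1-\beta x}{1-bx}=\frac\beta b+\Big(1-\frac\beta b\Big)\frac1{1-bx}.$$

On the unit circle, $\operatorname{Re}\Psi\ge1/2$ and $|\Psi|\le1/(1-\Delta)$. Hence $\mathbb E[eu]\ge\|u\|^2/2$ and $(1-\Delta)\|e\|\le\|u\|$. Criticality, tested against $\theta^*$, gives $\mathbb E[eu/h^2]\le0$. Together with (13),

$$0<(1-\Delta)\|e\|\le\|u\|\le Ck\bar\sigma\|e\|.\tag{15}$$

In particular, $k>0$ and $\Delta\to1$.

*A lower bound on $u$.* By (5), $u$ is a constant plus the filter

$$\frac{(\alpha-a)B}{1-\beta B}-k(b-\beta)(1-\beta)\frac{B^2}{(1-\beta B)^2}$$

applied to $Y$. In (6), we have $|(1-bx)/(1-\phi x)|\ge1/2$ on the unit circle. So $\|u\|$ is at least $s/2$ times the $\ell^2$ norm of this filter's coefficients. Now

$$\frac{x}{(1-\beta x)^2}=\frac1{1-\beta^2}\left[\frac{x-\beta}{(1-\beta x)^2}+\frac\beta{1-\beta x}\right].$$

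The first term in brackets vanishes at $x=\beta$, so its coefficient sequence is orthogonal to that of $1/(1-\beta x)$. Its norm is $(1-\beta^2)^{-1/2}$. Therefore

$$\|u\|\ge\tfrac s2k(b-\beta)(1-\beta)(1-\beta^2)^{-3/2}\ge k\Delta\eta/C.$$

Combining this with (14) and (15) gives $\Delta\eta\le C\bar\sigma\min\{\sigma,\Delta\eta\}$. The bound by $\sigma$ forces $\eta\to0$, and hence $\bar\sigma\to0$. The bound by $\Delta\eta$ gives $1\le C\bar\sigma$, a contradiction.

**Case 2: $\vartheta_\infty<\infty$ and $\beta_\infty=1$.** By Lemma 4(ii), $(c,k)\to(0,1)$. Since $\rho\le v/(k\bar Y)$, Lemmas 1(ii) and 3 show that $\rho\to1$ in every $L^q$. Recall that $\bar Y/v\to1$ in every $L^q$ as well. Put

$$R=\frac{h-h'}v=\frac{c-c^*}v+(k-k^*)\frac{\bar Y}v,\qquad d=|c-c^*|+|k-k^*|.$$

By (8), $e/v=R+k^*\Delta\eta\zeta$. Thus (9), with $g=h'$, and Lemma 2 give

$$\mathbb E[\rho^2R^2]\le-k^*\Delta\eta\,\mathbb E[\rho^2\zeta R]\le o(1)\,\Delta\eta d.$$

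The Gram matrix of $(\rho/v,\rho\bar Y/v)$ converges to that of $(1/V,1)$, which is positive definite. The left-hand side is therefore at least $d^2/C$, so $d=o(\Delta\eta)$. Using (8) again,

$$\partial_\beta L=-\frac k\eta\,\mathbb E\big[\rho^2(R+k^*\Delta\eta\zeta)\tilde\zeta\big]=-k\Delta\big(\mathbb E[\zeta\tilde\zeta]+o(1)\big).$$

By Lemma 2, this is eventually negative, a contradiction.

**Case 3: $\vartheta_\infty<\infty$ and $\beta_\infty<1$.** By Lemma 4(iii), $c_\infty,k_\infty>0$. Put $q=2+\nu/2$. We have $h\ge c+k(1-\beta)Y_{-1}\ge Y_{-1}^{\nu/q}/C$. By (7), independence and Lemma 1(i),

$$\mathbb E[\rho^q]\le C\,\mathbb E[(1+\xi)^q\xi^{-\nu}]\,\mathbb E[v^{2-\nu/2}]\le C.$$

Since $q>2$, Lemma 3 allows us to pass to the limit in

$$k\partial_kL=k\,\mathbb E[(\rho-\rho^2)\bar Y/v]\le0,\qquad\partial_\beta L=k\,\mathbb E[(\rho-\rho^2)\partial_\beta\bar Y/v]\ge0.$$

Now write $(c,k,\beta)$ for the limit point, and put

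$$w_j=k(1-\beta)\beta^j,\qquad S=c/V+\sum_jw_j\xi_j,\qquad G_j=\mathbb E[(S^{-1}-S^{-2})\xi_j].$$

The $G_j$ are bounded because $1/S\in L^q$. The limiting inequalities are

$$\sum_jw_jG_j\le0,\qquad\sum_j(\partial_\beta w_j)G_j\ge0.\tag{16}$$

Use $x^{-1}-x^{-2}=\int_0^\infty(1-\lambda)\exp(-\lambda x)\,d\lambda$. By independence and Fubini's theorem,

$$\Gamma_j:=\frac{G_j}{M(w_j)}=\int_0^\infty(1-\lambda)\,\mathbb E[\exp(-\lambda S)]\,\frac{M(\lambda w_j)}{M(w_j)}\,d\lambda.$$

For $0\le w'<w$, Assumption 3 gives

$$\lambda\frac{d}{d\lambda}\log\frac{M(\lambda w')}{M(\lambda w)}=D(\lambda w)-D(\lambda w')>0.$$

So $M(\lambda w')/M(w')-M(\lambda w)/M(w)$ has the sign of $\lambda-1$. Consequently, $\Gamma_{j+1}<\Gamma_j$ whenever $w_{j+1}<w_j$. Note also that $M$ is decreasing, with $M(0)=1$.

If $\beta=0$, the first inequality in (16) gives $\Gamma_1<\Gamma_0\le0$. The second sum in (16) is then

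$$k\big(\Gamma_1-M(k)\Gamma_0\big)<k\Gamma_0\big(1-M(k)\big)\le0,$$

a contradiction.

If $\beta>0$, let $\pi$ be the probability law on $j\ge0$ proportional to $w_jM(w_j)$. The first inequality in (16) says that $\mathbb E_\pi\Gamma_j\le0$. Since $M(w_j)$ increases with $j$, we have $\mathbb E_\pi j\ge\beta/(1-\beta)$. Also, $\beta\,\partial_\beta w_j=w_j(j-\beta/(1-\beta))$. The second sum in (16) is thus a positive multiple of

$$\operatorname{Cov}_\pi(j,\Gamma_j)+\Big(\mathbb E_\pi j-\frac\beta{1-\beta}\Big)\mathbb E_\pi\Gamma_j.$$

The covariance is strictly negative because $\Gamma_j$ is strictly decreasing, and the other term is non-positive. This contradicts (16). ∎

### 6.5. Proofs for Section 4

*Proof of Corollary 1.* We use the ODE method (Kushner and Yin, 2003). Interpolate the iterates linearly, with batch $t$ lasting a time $\gamma_t$.

**Limit paths.** Under Assumption 1, $\sup_\Theta\|\nabla l_i\|$ is integrable. Apply the ergodic theorem to this envelope, to $\nabla l_i$ as a continuous function on $\Theta$, and to its modulus of continuity at rational radii. The truncation errors are negligible on average: once $m_i\ge m$, they are bounded by a stationary sequence whose mean tends to zero as $m\to\infty$.

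Observation $i$ enters (4) with weight $(1+o(1))C_\gamma/i$. By summation by parts, over a late time window of bounded length $T$, the weighted sum of any of the above sequences is $T$ times its mean, up to $o(1)$, almost surely.

On this almost sure event, the steps tend to zero uniformly over starting points. Moreover, any sequence of increasingly late path segments of bounded length has a subsequence converging uniformly to a Lipschitz curve $x$.

Let $g_t$ be the batch gradient. For $\theta'\in\Theta$,

$$\|\theta_t-\theta'\|^2\le\|\theta_{t-1}-\theta'\|^2-2\gamma_t\langle g_t,\theta_{t-1}-\theta'\rangle+\gamma_t^2\|g_t\|^2.$$

Sum over a window and pass to the limit. At every time of differentiability, we obtain $\langle\dot x+\nabla L(x),x-\theta'\rangle\le0$ for all $\theta'\in\Theta$. Taking for $\theta'$ nearby earlier and later values of $x$ gives

$$\frac{d}{dt}L(x)=-\|\dot x\|^2.$$

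Thus $L$ is non-increasing along $x$. If it is constant on an interval, then $x$ rests at a critical point there.

**Part (a).** By Theorem 1 or 3, $\theta^*$ is the only critical point. Let $\lambda=\limsup L(\theta_t)$, and take segments of unit length ending at times that realize this limit. Along the limit curve, $L\le\lambda$, with equality at the end. Hence $L$ is constant along it, and $\lambda=L(\theta^*)=0$. Since $\theta^*$ is the only zero of $L$, we get $\theta_t\to\theta^*$.

**Part (b).** We first find a level $\lambda\in(\delta,2\delta)$ that is not a critical value. On $\{k>0,\beta>0\}$, the inequality $x/(1+x)\le x^{1/q}$ bounds each derivative of $h$ of order $r$, divided by $h$, locally uniformly by

$$C\Big(1+\sum_j(1+j)^r(\tilde\beta^jY_{-1-j})^{1/q}\Big)\in L^q,$$

for some $\tilde\beta<1$ and every $q$. As $\rho\le v/c\in L^2$, the function $L$ is smooth there. On $\{k=0\}$ it is a smooth function of $c$ alone, and on $\{\beta=0\}$ it exceeds $2\delta$. Sard's theorem, applied to the remaining finitely many faces of the box, provides $\lambda$.

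Suppose that, for arbitrarily large $t_0$, the run started at $t_0$ reaches $\{L\ge\lambda\}$. Take the segment ending at its first such iterate and beginning one time unit earlier, or at $t_0$ if that is later. If infinitely many of these segments begin at $t_0$, then $L$ increases along a limit curve, which is impossible. Otherwise $L\equiv\lambda$ along a limit curve, so $\lambda$ is a critical value, which is also impossible.

Hence, almost surely, $L(\theta_t)<\lambda$ for all $t\ge t_0$ once $t_0$ is large. The steps are uniformly small and $L>2\delta$ on the two planes bounding the slab, so the iterates cannot cross them. ∎
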